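# The asymmetry of risk ratios for bivariate data

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk ratio of Abrams, Janssen, Swanepoel and Veraverbeke compares the hazard rates of $T_1$ in the groups $T_2\ge t_2$ and $T_2<t_2$. Interchanging the components gives a second risk ratio, and we study the quotient of the two. We assume that the survival copula lies strictly below the Fréchet upper bound inside the unit square. Among such copulas without countermonotone mass, the quotient alone determines the copula. This follows from a stability inequality with a sharp constant, for which no smoothness is required. In the same class, one risk ratio dominates the other only under independence. If countermonotone mass is allowed, the two risk ratios coincide for an infinite-dimensional family of copulas. We determine this family completely, by an explicit formula in terms of the diagonal section.

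**Keywords** Copulas · Cross ratio · Diagonal section · Hamilton–Jacobi equation · Hazard rate

## 1 Introduction

Ratios of conditional hazard rates describe the association between two event times locally. Consider a vector $(T_1,T_2)$ with absolutely continuous marginal survival functions $S_1,S_2$ and survival copula $C$, so that $\mathrm P(T_1>t_1,T_2>t_2)=C(u,v)$ with $u=S_1(t_1)$ and $v=S_2(t_2)$. Write $C^{(1)},C^{(2)}$ for the partial derivatives of $C$. Abrams et al. (2022) introduced and estimated the risk ratio
$$
\mathrm{RR}_{1|2}=\frac{\lambda(t_1\mid T_2\ge t_2)}{\lambda(t_1\mid T_2<t_2)}=\frac{C^{(1)}}{1-C^{(1)}}\times\frac{u-C}{C}.
$$
If the groups are formed by $T_1$ instead, we obtain
$$
\mathrm{RR}_{2|1}=\frac{\lambda(t_2\mid T_1\ge t_1)}{\lambda(t_2\mid T_1<t_1)}=\frac{C^{(2)}}{1-C^{(2)}}\times\frac{v-C}{C}.
$$
For the cross ratio of Clayton (1978), the two directions always give the same function. Abrams et al. (2022, Section 6) remark that the risk ratio generally lacks symmetry, and they view $T_2$ as an explanatory variable. We ask when the two risk ratios agree and, more generally, how much information is carried by the *asymmetry ratio*
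$$
A=\mathrm{RR}_{1|2}/\mathrm{RR}_{2|1}.
$$

One might expect the strength of the association to cancel in this quotient. We show that nothing is lost. Among copulas with $C<\min(u,v)$ inside the square and without countermonotone mass, $A$ determines $C$, and the asymmetry ratios of any two different copulas cross (Theorem 1). In this class the risk ratio is therefore symmetric only under independence. When we drop the second assumption, many dependent copulas have a symmetric risk ratio, and we find all of them (Theorem 2).

Identification results have a long history for other hazard-based quantities. Oakes (1989) recovers an Archimedean copula from its cross ratio, and Dabrowska (1988) recovers a bivariate survival function from three hazard measures. A single risk ratio gives an ordinary differential equation for $u\mapsto C(u,v)$, and descriptions of copulas by such equations are studied by Jaworski (2014).

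Prescribing only $A$ gives a nonlinear partial differential equation. The closest analytic work we know is Calder et al. (2014). They prove uniqueness of monotone viscosity solutions of $U_xU_y=f$, under boundary conditions, when $f$ is uniformly continuous on a bounded Lipschitz domain and zero elsewhere. We borrow from that theory the study of a linearly perturbed difference of two solutions at its maximum. In our problem the coefficient $A$ is merely measurable and the equation holds only almost everywhere, so uniqueness can fail. The new step is to show that any failure forces probability mass onto a monotone set. To our knowledge, the asymmetry ratio has not been studied before.

Section 2 contains definitions and a first example. Identification is proved in Section 3 and the classification in Section 4. Applications follow in Section 5, and remaining questions are discussed in Section 6.

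## 2 Methods and materials

### 2.1 The asymmetry ratio

We use standard properties of copulas (Nelsen, 2006, Section 2.2). A copula is 1-Lipschitz in each argument, and its partial derivatives exist almost everywhere (a.e.) and lie in $[0,1]$. Where they exist, $C^{(1)}$ is nondecreasing in $v$ and $C^{(2)}$ is nondecreasing in $u$. We write $\Pi(u,v)=uv$ and consider two conditions.

**(C1)** $C(u,v)<\min(u,v)$ for $0<u,v<1$.

**(C2)** $C$ gives mass zero to every closed countermonotone set, i.e., every closed set in which any two points satisfy $(u-u')(v-v')\le0$.

Condition (C1) says that the risk sets in the denominators of the two risk ratios have positive probability. Both conditions hold for every absolutely continuous copula with a positive density. Condition (C2) also allows mass on a strictly increasing curve, as in the Marshall–Olkin model.

We define $A=N/D\in[0,\infty]$, where
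$$
N=(u-C)\,C^{(1)}\,(1-C^{(2)}),\qquad D=(v-C)\,C^{(2)}\,(1-C^{(1)}),
$$
and leave $A$ undefined where $N=D=0$. *Relations between asymmetry ratios are required only at almost every point where these ratios are defined.*

The risk ratio is called *symmetric* if $N=D$ a.e. Under (C1) this is equivalent to $\mathrm{RR}_{1|2}=\mathrm{RR}_{2|1}$ a.e. on $\{C>0\}$, with the value $\infty$ allowed. The same equivalence holds for inequalities. Note that $A\equiv1$ for $\Pi$, and that the transposed copula $C(v,u)$ has asymmetry ratio $1/A(v,u)$.

### 2.2 Reflected coordinates

Put $x=u$, $y=1-v$ and
$$
B(x,y)=u-C(u,v),\qquad \bar B(x,y)=1-x-y+B(x,y)=v-C(u,v).
$$
Then $B$ is a copula, with $B^{(1)}=1-C^{(1)}$ and $B^{(2)}=C^{(2)}$. Under (C1), $B$ and $\bar B$ are positive inside the square, and
$$
A=\frac{(1-B^{(1)})(1-B^{(2)})}{\bar B}\Bigg/\frac{B^{(1)}B^{(2)}}{B}. \tag{1}
$$
The denominator is four times the product of the partial derivatives of $\sqrt B$. This explains the square roots in Section 3.

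### 2.3 Asymmetry ratio for the Frank copula

For the Frank copula, $e^{-\theta C}=1+(e^{-\theta u}-1)(e^{-\theta v}-1)/(e^{-\theta}-1)$. Hence
$$
\frac{C^{(1)}}{1-C^{(1)}}=\frac{e^{-\theta u}(e^{-\theta v}-1)}{e^{-\theta}-e^{-\theta v}},\qquad
e^{\theta(u-C)}-1=\frac{(1-e^{\theta u})(e^{-\theta v}-e^{-\theta})}{e^{-\theta}-1}.
$$
These identities and their transposes give
$$
A=\frac{k_\theta(u-C)}{k_\theta(v-C)},\qquad k_\theta(s)=\frac{\theta s}{e^{\theta s}-1}.
$$
For $\theta<0$, the function $k_\theta$ increases on $(0,1]$ from $1$ to $K=k_\theta(1)$, and every $K>1$ occurs. Using the second identity once more, we find
$$
KA\ge1\ \text{ on }(0,1)^2,\qquad \lim_{(u,v)\to(0,1)}\frac{u-C(u,v)}{u-uv}=K. \tag{2}
$$

## 3 Identification of the copula from the asymmetry ratio

Our first theorem compares two copulas $C$ and $\tilde C$ through their asymmetry ratios $A$ and $\tilde A$.

**Theorem 1** *Assume that $C$ satisfies (C1) and (C2), and that $\tilde C$ satisfies (C1). Let $K\ge1$.*

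*(a) If $0<u_0,v_0<1$ and $\tilde A\le KA$ on $(0,u_0)\times(v_0,1)$, then*
$$
u_0-C(u_0,v_0)\le K\,[u_0-\tilde C(u_0,v_0)].
$$
*For each $K$, the factor $K$ in the conclusion is best possible.*

*(b) If $\tilde C$ also satisfies (C2) and $\tilde A\le KA$ on $(0,1)^2$, then*
$$
\sup|C-\tilde C|\le1-1/K.
$$
*In particular, $\tilde A\le A$ implies $\tilde C=C$.*

In (b), a one-sided bound on the asymmetry ratios gives a two-sided bound on the copulas. Taking $\Pi$ as one of the copulas gives the following.

**Corollary 1** *Assume (C1) and (C2). If $T_1$ and $T_2$ are dependent, then each of the inequalities $\mathrm{RR}_{1|2}<\mathrm{RR}_{2|1}$ and $\mathrm{RR}_{1|2}>\mathrm{RR}_{2|1}$ holds on a set of positive Lebesgue measure.*

The proof of Theorem 1 studies, in reflected coordinates, the function
$$
\varphi=\sqrt B-\sqrt{K\tilde B}.
$$
Where $\varphi$ is positive, it cannot increase in both coordinates (Lemma 1). It can then reach a new maximum only at points near which $B$ concentrates mass (Lemma 2). Chaining such points produces a set that violates (C2).

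*Proof* Let $z_0=(x_0,y_0)=(u_0,1-v_0)$ and $R=[0,x_0]\times[0,y_0]$. Let $\mu$ be the probability measure of $B$. Points are ordered componentwise.

Suppose that $\varphi(z_0)>0$. Choose $\varepsilon>0$ such that $w=\varphi-\varepsilon(x+y)$ satisfies $w(z_0)=2a>0$. Since $w\le\sqrt{\min(x,y)}$, points with $w\ge a$ have $x,y\ge a^2$. On $R'=[a^2/2,x_0]\times[a^2/2,y_0]$, both $B$ and $\tilde B$ are bounded away from zero. So $w$ is Lipschitz on $R'$, say with constant $L$ for the maximum norm.

Call $z=(x,y)\in R$ a *record* if $w(z)\ge a$ and $w(z')\le w(z)$ for all $z'\in R$ with $z'\le z$. Put $Q_h(z)=[x-h,x]\times[y-h,y]$. In Lemma 2 we show that there is $h_0\in(0,a^2/2)$ such that
$$
\mu[Q_h(z)]\ge\varepsilon ah\quad\text{for every record }z\text{ and }0<h\le h_0. \tag{3}
$$

Fix such an $h$, and let $z_1$ maximize $w$ on $R$. Given a record $z_k$, let $z_{k+1}$ maximize $w$ on $\{z\in R:z\le z_k-(h,h)\}$. Then $w(z_{k+1})\ge w(z_k)-Lh$. Since $w(z_1)\ge2a$, we obtain at least $a/(Lh)$ records.

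Their squares $Q_h(z_k)$ overlap at most in corners, so the union $\Gamma_h$ of these squares satisfies
$$
\mu(\Gamma_h)\ge\varepsilon a^2/L.
$$
Moreover, any two points of $\Gamma_h$ satisfy $(x-x')(y-y')\ge-h^2$.

Along a sequence $h\to0$, the compact sets $\Gamma_h$ converge in the Hausdorff metric to a compact set $\Gamma$. Every neighbourhood of $\Gamma$ eventually contains $\Gamma_h$, so $\mu(\Gamma)\ge\varepsilon a^2/L$. Any two points of $\Gamma$ satisfy $(x-x')(y-y')\ge0$. In the coordinates $(u,v)$, the set $\Gamma$ is thus countermonotone, which contradicts (C2). This proves the inequality in (a). Sharpness follows from (2) with $\tilde C=\Pi$ if $K>1$, and from $\tilde C=C$ if $K=1$.

For (b), part (a) gives $\tilde C-C\le(1-1/K)(u-C)$. Transposition inverts both asymmetry ratios, so (a) also applies to the transposed copulas with their roles exchanged. This gives $v-\tilde C\le K(v-C)$, and hence $C-\tilde C\le(1-1/K)(v-\tilde C)$. □

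**Lemma 1** *Under the assumptions of Theorem 1(a), $\min(\varphi_x,\varphi_y)\le0$ a.e. on $R\cap\{\varphi>0\}$.*

*Proof* Consider an interior point at which $B$ and $\tilde B$ are differentiable and $\varphi,\varphi_x,\varphi_y$ are positive. There $B>K\tilde B$ and
$$
B^{(j)}/\sqrt B>\sqrt K\,\tilde B^{(j)}/\sqrt{\tilde B},\qquad j=1,2.
$$
So the denominator in (1) for $B$ is strictly larger than $K$ times that for $\tilde B$.

We also get $1\ge B^{(j)}>\tilde B^{(j)}$ and $B>\tilde B$. So the numerator in (1) for $B$ is strictly smaller than that for $\tilde B$. Both asymmetry ratios are therefore defined, and $\tilde A>KA$. Such points form a null set. □

**Lemma 2** *In the setting of the proof of Theorem 1, (3) holds for some $h_0\in(0,a^2/2)$.*

*Proof* Choose $h_0<\min(a^2/2,a/L)$ such that $1/(2\sqrt B)$ and $\sqrt K/(2\sqrt{\tilde B})$ oscillate by at most $\varepsilon/8$ on squares of side at most $h_0$ in $R'$. Let $\alpha$ and $\beta$ be the values of these two functions at a record $z=(x,y)$. For $h\le h_0$ we have $\varphi>0$ on $Q_h(z)$. Define
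$$
f_1(s)=\alpha B^{(1)}(s,y-h)-\beta\tilde B^{(1)}(s,y),\qquad
f_2(t)=\alpha B^{(2)}(x-h,t)-\beta\tilde B^{(2)}(x,t).
$$
The monotonicity of copula derivatives gives, for a.e. $(s,t)\in Q_h(z)$,
$$
\varphi_x(s,t)\ge f_1(s)-\varepsilon/4,\qquad \varphi_y(s,t)\ge f_2(t)-\varepsilon/4.
$$
By Lemma 1, the product set $\{f_1>\varepsilon/4\}\times\{f_2>\varepsilon/4\}\subset Q_h(z)$ is null. Hence one of its factors is null. The two cases are alike, so assume that $f_1\le\varepsilon/4$ a.e. on $[x-h,x]$. Because $z$ is a record,
$$
\begin{aligned}
\varepsilon h&\le\int_{x-h}^x\varphi_x(s,y)\,ds\\
&\le\int_{x-h}^x\Big\{f_1(s)+\frac\varepsilon4+\alpha\big[B^{(1)}(s,y)-B^{(1)}(s,y-h)\big]\Big\}\,ds
\le\frac{\varepsilon h}2+\alpha\,\mu[Q_h(z)].
\end{aligned}
$$
Since $1/(2\alpha)=\sqrt{B(z)}\ge a$, this proves (3). □

## 4 Copulas with a symmetric risk ratio

We now drop (C2). Let $\mathcal G$ be the class of functions $g$ on $[0,1]$ satisfying the following conditions.

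**(G1)** $g$ is 1-Lipschitz, $g(0)=g(1)=0$ and $g(s)\ge s(1-s)$.

**(G2)** $g''\le(1-g'^2)/(2g)$ on $(0,1)$, in the sense of distributions.

Every concave function satisfying (G1) belongs to $\mathcal G$. For $(u,v)$ in $\Delta=\{0<u<v<1\}$, define
$$
m_g(u,v)=\min_{u<s<v}\;g(s)\left(\frac1{s-u}+\frac1{v-s}\right) \tag{4}
$$
and
$$
C_g(u,v)=C_g(v,u)=\frac{u+v}2-\frac{v-u}4\left[m_g(u,v)+\frac1{m_g(u,v)}\right]. \tag{5}
$$
On the diagonal, put $C_g(s,s)=s-g(s)$.

**Theorem 2** *For every $g\in\mathcal G$, the function $C_g$ extends continuously to a copula that satisfies (C1) and has a symmetric risk ratio. Conversely, every copula that satisfies (C1) and has a symmetric risk ratio equals $C_g$ for exactly one $g\in\mathcal G$.*

*All these copulas are exchangeable and satisfy $C\le\Pi$. Each of them, except $\Pi$, gives positive mass to a countermonotone set.*

A change of the unknown function turns $N=D$ into a much simpler equation (Lemma 3). We solve this equation from its values at the diagonal (Lemma 4), which leads to the formula (4) of Hopf–Lax type (see Evans, 2010, Chapter 3). We then show that (G2) is exactly the condition for nonnegative mass (Lemmas 5 and 6). Other constructions of copulas from a diagonal section are given by Fredricks and Nelsen (2002) and Kokol Bukovšek et al. (2023).

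*Proof* The first assertion is Lemma 6. Conversely, let $C$ satisfy (C1) and have a symmetric risk ratio, and put $g(s)=s-C(s,s)$. Theorem 1(a), applied to the pair $(\Pi,C)$ with $K=1$, gives $C\le\Pi$. Since $C(s,s)$ is nondecreasing and 2-Lipschitz, (G1) follows.

Lemma 4, applied to $C$ and to its transpose, gives $C=C_g$. Lemma 5 gives (G2). The function $g$ is unique because it is determined by the diagonal. The last assertion follows from Corollary 1. □

For a copula satisfying (C1), write $b=u-C$ and $\bar b=v-C$. On $\Delta$ we have $\bar b>b>0$. We define the positive, locally Lipschitz function $\Omega$ by
$$
e^{\Omega}=\frac{(\sqrt b+\sqrt{\bar b})^2}{v-u},\qquad\text{equivalently}\qquad \cosh\Omega=\frac{u+v-2C}{v-u}. \tag{6}
$$

**Lemma 3** *Assume (C1). Wherever the corresponding derivative of $C$ exists in $\Delta$,*
$$
\Omega_u=\frac{\bar b\,(1-C^{(1)})+b\,C^{(1)}}{(v-u)\sqrt{b\bar b}}>0,\qquad
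-\Omega_v=\frac{b\,(1-C^{(2)})+\bar b\,C^{(2)}}{(v-u)\sqrt{b\bar b}}>0. \tag{7}
$$
*Moreover, $N=D$ is equivalent to*
$$
-(v-u)^2\,\Omega_u\Omega_v=1. \tag{8}
$$

*Proof* Differentiate the second form of (6), and use $v-u=\bar b-b$ and $\sinh\Omega=2\sqrt{b\bar b}/(v-u)$. This gives (7). The product of the two numerators in (7) equals $b\bar b+(v-u)(D-N)$. □

Below we use the abbreviations $X=s-u$ and $Y=v-s$.

**Lemma 4** *Assume (C1) and $N=D$ a.e., and let $g(s)=s-C(s,s)$. Then $e^\Omega=m_g$, and hence $C=C_g$, on $\Delta$.*

*Proof* *Upper bound.* Fix $s$, and use $(1/X,1/Y)$ as coordinates on $\{0<u<s<v<1\}$. The derivative of $\Omega-\log(1/X+1/Y)$ in the direction $(1,1)$ is, a.e.,
$$
X^2\Omega_u-Y^2\Omega_v-\frac{2XY}{X+Y}.
$$
By (7), (8) and the arithmetic–geometric mean inequality, this is nonnegative. So the function is nondecreasing along almost every half-line in this direction, and by continuity along every one.

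Along such a half-line, $(u,v)\to(s,s)$ and $X/Y\to1$. Therefore
$$
\frac{e^\Omega}{1/X+1/Y}=(\sqrt b+\sqrt{\bar b})^2\frac{XY}{(X+Y)^2}\longrightarrow g(s).
$$
It follows that $e^\Omega\le m_g$.

*Lower bound.* Fix $z_0=(u_0,v_0)\in\Delta$. On $\Delta_0=\{u_0\le u<v\le v_0\}$, define $\omega\ge0$ by
$$
\cosh\omega=1+\frac{2(u-u_0)(v_0-v)}{(v_0-u_0)(v-u)}.
$$
This is the function (6) for $\Pi$, after the affine change from $[0,1]$ to $[u_0,v_0]$ in both arguments. Such a change preserves (8). Hence, in the interior of $\Delta_0$, the function $\omega$ is smooth, solves (8) and has $\omega_u>0>\omega_v$. For $\varepsilon>0$ put
$$
G=\omega+\varepsilon\frac{\sqrt\omega}{1+\sqrt\omega},\qquad F=\Omega-G.
$$
We claim that $F$ does not attain its infimum on $\Delta_0$.

On the edges $u=u_0$ and $v=v_0$ we have $G=0$, so $F\ge F(z_0)$ by (7). On the other hand, $G(u_0+h,v_0-h)$ is of exact order $\sqrt h$, so $F(u_0+h,v_0-h)<F(z_0)$ for small $h>0$. A minimizer $z=(u,v)$ would therefore be interior. There the positive numbers $q_1=G_u(z)$ and $q_2=-G_v(z)$ satisfy $(v-u)^2q_1q_2>1$.

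Let $\gamma>0$. Minimality gives
$$
\Omega(u+h,v)-\Omega(z)\ge q_1h+o(h),\qquad \Omega(u,v-h)-\Omega(z)\ge q_2h+o(h).
$$
For small $h$, both of the sets
$$
\{u'\in(u,u+h):\Omega_u(u',v)>q_1-\gamma\},\qquad\{v'\in(v-h,v):-\Omega_v(u,v')>q_2-\gamma\}
$$
thus have positive measure. At a.e. point $(u',v')$ of their product,
$$
C^{(1)}(u',v')\le C^{(1)}(u',v),\qquad C^{(2)}(u',v')\ge C^{(2)}(u,v').
$$
In (7), $\Omega_u$ is a decreasing affine function of $C^{(1)}$ and $-\Omega_v$ is an increasing affine function of $C^{(2)}$, both with continuous coefficients. For small $h$ we obtain $\Omega_u>q_1-2\gamma$ and $-\Omega_v>q_2-2\gamma$ a.e. on the product set. If $\gamma$ and $h$ are small enough, this contradicts (8). The claim is proved.

Consequently, some minimizing sequence for $F$ converges to a point $(s,s)$ with $u_0\le s\le v_0$. Along this sequence,
$$
(v-u)e^\Omega\to4g(s)>0,\qquad (v-u)e^\omega\to\frac{4(s-u_0)(v_0-s)}{v_0-u_0}.
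$$
If $s$ were an endpoint, $F$ would tend to $+\infty$. So $u_0<s<v_0$, and
$$
\Omega(z_0)=F(z_0)\ge\inf F\ge\log\frac{g(s)(v_0-u_0)}{(s-u_0)(v_0-s)}-\varepsilon\ge\log m_g(z_0)-\varepsilon.
$$
Now let $\varepsilon\to0$. □

**Lemma 5** *If $g$ satisfies (G1) and $C_g$ is a copula, then $g$ satisfies (G2).*

*Proof* By (4) and (5), $C_g(s-h,s+h)=s-J_h-h^2/(4J_h)$, where
$$
J_h=J_h(s)=\min_{|r|<h}\frac{g(s+r)}{1-r^2/h^2}.
$$
A minimizer satisfies $g(s)-|r|\le g(s+r)\le g(s)(1-r^2/h^2)$. Hence $|r|\le h^2/g(s)$ and $0\le g(s)-J_h\le h^2/g(s)$. If $g'(s)$ exists, the substitution $r=h^2\rho$ gives
$$
\frac{J_h-g(s)}{h^2}\longrightarrow\min_\rho\,[g'(s)\rho+g(s)\rho^2]=-\frac{g'(s)^2}{4g(s)}.
$$
The square $[s-h,s+h]^2$ has nonnegative mass, which means that
$$
\frac{g(s+h)-2g(s)+g(s-h)}{h^2}\le\frac{2[J_h-g(s)]}{h^2}+\frac1{2J_h}.
$$
The right side is locally bounded in $s$, uniformly for small $h$, and converges a.e. to $(1-g'^2)/(2g)$. Integrate against a nonnegative smooth function with compact support in $(0,1)$, and let $h\to0$. □

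**Lemma 6** *If $g\in\mathcal G$, then $C_g$ extends to a copula that satisfies (C1) and $N=D$ a.e.*

*Proof* We show that the derivative of $C_g$ in $u$ is nondecreasing in $v$. For this way of verifying the copula property, see Durante and Jaworski (2010).

*Step 1: minimizers.* By (G2), $g$ is the sum of a concave function and a continuously differentiable function on $(0,1)$. Hence its right derivative never exceeds its left derivative, and $g'$ is continuous on the set where it exists. For $s_1\le s_2$ in this set,
$$
g'(s_2)-g'(s_1)\le\int_{s_1}^{s_2}\frac{1-g'^2}{2g}. \tag{9}
$$

At a minimizer $s$ in (4), the one-sided optimality conditions force the two one-sided derivatives of $g$ to agree. Write $g=g(s)$, $p=g'(s)\in[-1,1]$, $m=m_g(u,v)$, $\xi=g/X$ and $\eta=g/Y$. The definition of $m$ and the first-order condition read
$$
\xi+\eta=m,\qquad \xi-\eta=p. \tag{10}
$$
Also $m>1$, because $1/X+1/Y>1/[s(1-s)]\ge1/g$.

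On compact subsets of $\Delta$, the minimizers stay away from $u$ and $v$. So $m_g$ is locally Lipschitz. Wherever a partial derivative of $m_g$ exists, it equals that of the objective in (4) with $s$ fixed at any minimizer. Hence, wherever it exists, $C_g^{(1)}$ equals
$$
P=\frac12+\frac g{4Y}-\frac{gY}{4X^2}+\frac Y{4g}
=\frac{(m+1)(1-p)}{2(m-p)}
=\frac{(m+1)^2}{4m}-\frac{m^2-1}{4m}\cdot\frac YX. \tag{11}
$$
The last two forms follow from (10). Since $1-P=(m-1)(1+p)/[2(m-p)]$, we have $0\le P\le1$.

*Step 2: monotonicity for $v>u$.* Fix $u$, choose a minimizer $s(v)$ for each $v>u$, and define $P(v)$ by (11). The function $s(\cdot)$ is nondecreasing, by the exchange argument of Topkis (1978). Indeed, suppose that $v_1<v_2$ and $s(v_1)>s(v_2)$. Multiplying the two optimality inequalities gives $(v_2-v_1)[s(v_1)-s(v_2)]\le0$, which is false.

The last expression in (11), with $m=m_g(u,v)$, is increasing in $s$ and locally Lipschitz in $v$. So, on each compact interval, $P$ becomes nondecreasing after adding a linear function. This implies
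$$
P(v_2)-P(v_1)\ge\int_{v_1}^{v_2}P'(v)\,dv,\qquad v_1<v_2.
$$
It therefore suffices to prove $P'\ge0$ at every $v$ where $s'=s'(v)$ exists and is finite.

Put $M=m^2-1>0$ and $E=1-p^2\ge0$. By (10),
$$
2(1-\xi^2-\eta^2)=E-M,\qquad 4\xi\eta=M+E.
$$
Differentiating the right side of $g'(s(v))=g/X-g/Y$ and using (9), we get
$$
\frac{(p^2-\xi^2-\eta^2)s'+\eta^2}{g}\le\frac{E\,s'}{2g},\qquad\text{that is,}\qquad s'\ge\frac{2\eta^2}{M+2E}.
$$
Differentiation of the first form in (11), together with (10), now gives
$$
8gP'=2(1-\xi^2-\eta^2)+2M\frac\xi\eta\,s'
\ \ge\ E-M+\frac{M(M+E)}{M+2E}=\frac{2E^2}{M+2E}\ge0.
$$

*Step 3: crossing the diagonal.* Suppose that $g'(u)$ exists. As $v\downarrow u$, we have $m\to\infty$ and $p\to g'(u)$. So $P\to[1-g'(u)]/2$.

The function $g^*(s)=g(1-s)$ also belongs to $\mathcal G$, and
$$
C_g(u,v)=u+v-1+C_{g^*}(1-u,1-v). \tag{12}
$$
For $v<u$ we accordingly set $P(u,v)=1-P^*(1-u,1-v)$, where $P^*$ is (11) for $g^*$. By Step 2 this is nondecreasing in $v$, and its limit as $v\uparrow u$ is again $[1-g'(u)]/2$. Thus, for a.e. $u$, the function $P(u,\cdot)$ is nondecreasing on $(0,1)\setminus\{u\}$.

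Since $(v-u)m_g\to4g(s_0)$ as $(u,v)\to(s_0,s_0)$, the function $C_g$ is continuous across the diagonal. Hence
$$
C_g(u_2,v)-C_g(u_1,v)=\int_{u_1}^{u_2}P(u,v)\,du,\qquad u_1<u_2,
$$
and this is nondecreasing in $v$. So $C_g$ is 2-increasing. By exchangeability it is 1-Lipschitz in both arguments, and it extends continuously to $[0,1]^2$.

*Step 4: margins and symmetry.* Take $s=\sqrt u$ in (4) and use $g(s)\le s$. This shows that $m_g\to1$ as $u\downarrow0$, so $C_g(0,v)=0$. By (12), $C_g(1,v)=v$. Therefore $C_g$ is a copula, and (C1) follows from $m_g>1$ and $g>0$.

Finally, $\Omega=\log m_g$ satisfies, a.e. on $\Delta$,
$$
\Omega_u=\frac{Y}{X(X+Y)},\qquad -\Omega_v=\frac X{Y(X+Y)}.
$$
So (8) holds. Lemma 3 and exchangeability give $N=D$ a.e. □

## 5 Applications

### 5.1 Dependent event times with a symmetric risk ratio

For $0<\theta<1$, let $C=\theta uv+(1-\theta)\max(u+v-1,0)$. Direct calculation gives
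$$
\mathrm{RR}_{1|2}=\mathrm{RR}_{2|1}=
\begin{cases}
1,&u+v<1,\\[4pt]
\dfrac{[1-\theta(1-u)][1-\theta(1-v)]}{\theta\,C(u,v)},&u+v>1.
\end{cases}
$$
An arbitrarily small amount of countermonotone mass is thus enough to destroy identification. Condition (C2) cannot be omitted from Theorem 1.

The countermonotone mass need not be visible in the diagonal. The function $g(s)=s-2s^3+s^4=s(1-s)[1+s(1-s)]$ is concave and satisfies (G1). By Theorem 2, the polynomial $2s^3-s^4$ is the diagonal of exactly one copula that satisfies (C1) and has a symmetric risk ratio, and that copula has a singular component.

### 5.2 The choice of the explanatory variable

One could try to single out the explanatory component as the one whose dichotomization always gives the risk ratio farther from one. For smooth dependent copulas, no such component exists.

**Proposition 1** *Assume that $C\ne\Pi$ is continuously differentiable on $(0,1)^2$, with $0<C^{(1)},C^{(2)}<1$. Then $|\log\mathrm{RR}_{2|1}|>|\log\mathrm{RR}_{1|2}|$ on a nonempty open set, and the reverse strict inequality holds on another.*

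*Proof* The function $\sqrt B-\sqrt{xy}$ vanishes on the boundary of the square, so it has a nonzero interior extremum. At that point $B=\kappa^2xy$, $B^{(1)}=\kappa y$ and $B^{(2)}=\kappa x$ for some positive $\kappa\neq1$. Hence
$$
\mathrm{RR}_{1|2}=1+\frac{(\kappa-1)x}{C},\qquad A=1-\frac{(\kappa-1)(x+y)}{\bar B}.
$$
If $\kappa>1$, then $\mathrm{RR}_{2|1}>\mathrm{RR}_{1|2}>1$. If $\kappa<1$, then $\mathrm{RR}_{2|1}<\mathrm{RR}_{1|2}<1$. Continuity gives the first open set, and transposition gives the second. □

### 5.3 The cross ratio in forward and reversed time

Let $C$ be absolutely continuous with a positive density $c$. Clayton's cross ratio and its counterpart for reversed hazard rates (see Sankaran and Gleeja, 2006) are
$$
\mathrm{CR}=\frac{c\,C}{C^{(1)}C^{(2)}},\qquad
\mathrm{CR}^*=\frac{c\,(1-u-v+C)}{(1-C^{(1)})(1-C^{(2)})}.
$$
Taking $B=C$ in (1) shows that $\mathrm{CR}/\mathrm{CR}^*$ is the asymmetry ratio of $(T_1,-T_2)$, written in reflected coordinates. Theorem 1(b) therefore yields the following.

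**Corollary 2** *Among absolutely continuous copulas with a positive density, the function $\mathrm{CR}/\mathrm{CR}^*$ determines the copula. If $\mathrm{CR}\ge\mathrm{CR}^*$ a.e., or $\mathrm{CR}\le\mathrm{CR}^*$ a.e., then the components are independent.*

## 6 Discussion

Under (C1) and (C2), the asymmetry of the risk ratio is a complete description of the dependence. In this class, the hypothesis that the direction of conditioning is irrelevant is the hypothesis of independence. Under (C1) alone, the exceptions are exactly the other copulas of Theorem 2, all of which are negatively quadrant dependent.

Our results treat $A$ as a function of $(u,v)$. To pass from the time scale to this scale, the margins must be known or estimated. Also, the bound in Theorem 1(a) requires control of $A$ up to two edges of the unit square, whereas the limit theory of Abrams et al. (2022) concerns fixed interior points. Confidence statements for $C$ based on Theorem 1 would therefore need uniform results for the Bernstein estimators near the boundary.

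Two structural questions remain open. Theorem 1(b) shows that attainable asymmetry ratios are severely restricted, since no two distinct ones are ordered under (C1) and (C2), but we do not have a direct description of them. It would also be interesting to extend Theorem 2 by describing all copulas that share a given nonconstant asymmetry ratio.
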